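# Lower Bounds and Prescribed Cluster Sets for a Spectral Conjugate Gradient Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Deng, Chen and Wan proved that a spectral PRP algorithm with a Wolfe-type line search has vanishing steps and $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is $L$-Lipschitz. We establish limits on how far these results can be strengthened for convex objectives. Our examples choose the stepsizes among those that the line search accepts.

Let $\rho$ be the decrease constant of the line search. With one auxiliary variable, the iterates can follow any descent curve of a rescaled smooth function of two variables, provided that its direction cosine with the negative gradient is at least $C\sqrt{\rho/L}$. Consequently, for large $L/\rho$ and small $\epsilon$, reaching $\|g_k\|\le\epsilon$ on a convex function of three variables can take $\exp(c\sqrt{L/\rho})\,LD/\epsilon$ iterations, where $D$ bounds the initial distance to a minimizer. If Lipschitz continuity is relaxed to any weaker modulus, then every nonempty compact connected subset of a unit $(n-2)$-sphere is the cluster set of a run on a convex function on $R^n$, $n\ge3$, with bounded level sets.

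**Keywords:** unconstrained optimization, conjugate gradient, lower bound, cluster set

**Mathematics Subject Classification:** 90C25, 90C30

## 1 Introduction

We are concerned with the problem
$$\min f(x),\quad x\in R^n,\tag{1.1}$$
where $f$ has a continuous gradient $g$. Write $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and $s_k=x_{k+1}-x_k=\alpha_kd_k$.

The spectral Polak-Ribière-Polyak (PRP) method of Wan, Yang and Wang [13] takes $d_0=-g_0$ and $d_k=-\theta_kg_k+\beta_kd_{k-1}$, where
$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{d_{k-1}^Tg_k\,g_k^Tg_{k-1}}{\|g_k\|^2\|g_{k-1}\|^2}.\tag{1.2}$$
Induction gives $g_k^Td_k=-\|g_k\|^2$ and
$$\theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2},\qquad d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1},\tag{1.3}$$
so the direction is also that of Cheng [4]. The stepsize must satisfy
$$f(x_k)-f(x_{k+1})\ge\rho\|s_k\|^2,\qquad g_{k+1}^Ts_k\ge-2\sigma\|s_k\|^2.\tag{1.4}$$

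**Algorithm 1.**

**Step 0** Fix $0<\rho<\sigma<1$ and $x_0$. Put $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise form $d_k$ as above.

**Step 2** Select any $\alpha_k>0$ for which (1.4) holds.

**Step 3** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

We call any sequence obtained in this way a *run*. The analysis in [13] assumed that
$$0<g_k^Tg_{k-1}\le2\|g_k\|^2.\tag{1.5}$$
Deng, Chen and Wan [6] removed this assumption. They showed that every run has $s_k\to0$ if the initial level set is bounded, and $\liminf\|g_k\|=0$ if $g$ is also Lipschitz continuous. By Ostrowski's theorem [11], the first conclusion makes the set of cluster points compact and connected.

For convex $f$ one might expect much more. Steepest descent with inexact line searches converges to a single minimizer [3]. With stepsizes at most $1/L$, its path length is at most $C(n)$ times the initial distance to a minimizer [1, 8]. We show that Algorithm 1 can behave very differently.

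The reason is tied to (1.5). That condition gives $|\beta_k|\le\|g_k\|^2/\|g_{k-1}\|^2$, so the product of the $|\beta_k|$ over a cycle of gradients is at most one. Without it, a narrow valley with gradients proportional to $(a,1,0)$ permits approximately the cycle in Table 1.

Table 1: A limiting cycle of four steps

| Change of $a$ | Type of step | $\beta_k$ (rounded) | (1.5) |
|---|---|---|---|
| $7/2\to-1927/252$ | across the valley | $6.433$ | fails |
| $-1927/252\to-2/7$ | along the valley | $-0.03536$ | fails |
| $-2/7\to1$ | across the valley | $1.189$ | holds |
| $1\to7/2$ | along the valley | $4.375$ | holds |

The product of the four coefficients is about $-1.183$. The third component of $d_k$ is therefore amplified, although the gradient has no such component. We use the stepsizes to control this component and to steer the iterates with it.

Several earlier examples are related. Powell [12] showed that PRP with exact searches can fail on a nonconvex function. Das Gupta, Freund, Sun and Taylor [5] found by computer that it can be worse than steepest descent on strongly convex functions. Bolte and Pauwels [2] constructed a smooth convex function on which steepest descent with exact searches does not converge; by Section 4, those steps cannot obey (1.4). Durand-Cartagena and Lemenant [7] realized sufficiently regular, strongly self-contracted curves as gradient flows of convex functions. Prescribing gradients by small bump functions, as we do in the last proof, is a familiar device. It is used in [9], where the DFP method accumulates on a circle of nonstationary points. We know of no earlier result like Theorems 2.5–2.7 for a conjugate gradient method.

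Section 2 states the results, Section 3 proves them, and Section 4 compares them with steepest descent and records their limits.

## 2 Main results

We begin with an elementary improvement that convexity does give.

**Lemma 2.1.** *If $f$ is convex and $g$ is $L$-Lipschitz on $R^n$, then every run satisfies $\|d_k\|^2\le(1+L/(2\rho))\|g_k\|^2$.*

Thus the cosine of the angle between $d_k$ and $-g_k$ is at least $(1+L/(2\rho))^{-1/2}$. The next three lemmas prepare a converse.

Call a step *admissible* if it satisfies (1.4) with $\rho=\sigma=1$. Multiplying $f$ by $\rho$ multiplies all $g_k$ and $d_k$ by $\rho$. Hence iterates produced by admissible steps for $f$ form a run for $\rho f$, for any $\sigma>\rho$. Let $n\ge3$ and
$$f(u,w)=\psi(u)+G(w),\qquad (u,w)\in R\times R^{n-1}.$$

**Assumption A.** $\psi'$ is an odd increasing bijection of $R$. For its inverse $U$, the ratio $U(y)/y$ is nondecreasing and $U(y)/y^2$ is nonincreasing on $y>0$.

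**Assumption B.** $\nabla G$ is $\delta$-Lipschitz.

Here $\delta>0$ is a sufficiently small absolute constant. The constants $c,C$ and those in $O(\cdot)$ are absolute and independent of $\delta$, and $X\asymp Y$ means $cY\le X\le CY$. Constants in $O_*(\cdot)$ may depend on all the data except the scale $\lambda$ introduced below.

A *state* is a pair $(x,d)$ with $g^Td=-\|g\|^2$ and $b=\|\nabla G(w)\|>0$. Write
$$g=b(a,e),\qquad d=b(p,\,qe+\zeta),\qquad\|e\|=1,\quad\zeta\perp e,$$
so that $q=-(1+a^2+ap)$. Define
$$Z=1+\|\zeta\|,\qquad\mu=\frac{Z^2U(b)}b,\qquad a^*=a+\frac{1+a^2}p,\qquad\tau=\frac{a^*\zeta}{p(1+a^{*2})},$$
the last two when $p\ne0$. If $G$ were affine, an exact line search would change $a$ to $a^*$.

**Lemma 2.2.** *Let Assumptions A and B hold, and let $0.6\le\vartheta\le0.9$. Suppose that a state and a number $\bar a$ satisfy*
$$\mu\le\delta,\qquad |a|,\ |p|,\ 1/|p|,\ |\bar a|\le100,\qquad a^*(1+aa^*)(\bar a-a^*)\ge1/100.\tag{2.1}$$
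*Then two admissible steps lead to a state, marked by primes, with*
$$a'=\bar a,\qquad p'=-\frac{\bar a(1+a^*\bar a)}{1+\bar a^2}+O(\delta),\qquad\zeta'=\bar a(\bar a-a^*)\tau+O(\delta Z).\tag{2.2}$$
*Moreover,*
$$w'-w=\frac{\vartheta b\,(\tau-e)}{1+\|\tau\|^2},\tag{2.3}$$
*up to an error $O(\delta b/Z^2)$ along $e$ and $O(\delta b/Z)$ orthogonal to $e$.*

Two such pairs of steps close up into a cycle. Put
$$A(r)=r-\frac{(1+r^2)^2}{r(1+r)}=-\Big(r^2-2r+3+\frac1r-\frac4{r+1}\Big).$$
Then $A'\le-1$ on $[2,4]$. Call a state *ready* if $2\le a\le4$ and $a^*=A(r)$ with $2.8\le r\le3.6$. For such a state, put $\xi=(1-r)\tau/2$. This vector is parallel to $\zeta$, and $\|\xi\|\asymp\|\zeta\|$.

**Lemma 2.3.** *Let Assumptions A and B hold. Take a ready state with $\mu\le\delta$, a number $\bar r\in\{3,7/2\}$ and a sign $\pm$. There is a cycle of four admissible steps leading to a ready state with $a'=\bar r$ and $r'=\bar r+O(\delta)$, with the following properties.*

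*(i) At its iterates $a=O(1)$, while $b$ changes by a factor $1+O(\delta)$ and $Z$ by a factor $\asymp1$. Each step has $\alpha=O(Z^{-2})$ and $|\beta|\asymp1$, and lowers $G$ by at least $cbU(b)$.*

*(ii) If $\|\xi\|\ge1/10$, then $\|\xi\|$ is multiplied by a factor in $[0.9,0.95]$ when $\bar r=3$, and in $[1.1,1.2]$ when $\bar r=7/2$. The same holds for every $\xi$ if $\nabla G(0)=0$ and $\nabla G(w)$ is a positive multiple of $w$ at the five iterates. In that case $\|\zeta\|\asymp\|\xi\|$ throughout the cycle.*

*(iii) If $\|\xi\|\ge1$, then $-e^T(w'-w)\asymp b/Z^2$ and $\pm\xi^T(w'-w)/\|\xi\|\asymp b/Z$.*

We also need to reach a ready state from $d_0=-g_0$.

**Lemma 2.4.** *Let $\psi$ satisfy Assumption A with $\lim_{y\downarrow0}U(y)/y\le\delta/4$. Let $F$ have a Lipschitz gradient with $\nabla F(\bar w)\ne0$, and let $\nu$ be a unit vector at angle $\arccos\sqrt{5/6}$ to $\nabla F(\bar w)$. Let $Q$ be a compact convex set with $\bar w$ in its interior and with outer normal $\nu$ at a boundary point $\bar w+R\nu$, $R>0$. Put*
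$$f(u,w)=\psi(u)+\lambda F(w)+5\,\mathrm{dist}(w,Q)^2,\qquad G=\lambda F.$$
*For all small $\lambda>0$ there are a point $x_0=(O_*(\lambda),\bar w+2R\nu)$ and three admissible steps, starting with $d_0=-g_0$, such that $x_k=(0,\bar w)+O_*(\lambda)$ and $a=O(1)$ for $k=1,2,3$. The state at $x_3$ is ready, with $1/10\le\|\xi\|\le1$.*

Any ball centered at $\bar w$ can serve as $Q$. In the three theorems, $0<\rho<\sigma<1$ are arbitrary.

**Theorem 2.5.** *There is an absolute constant $C_0$ with the following property. Let $F:R^2\to R$ have a Lipschitz gradient, let $S\ge1$, and let $\Gamma:[0,t_*]\to R^2$ be a $C^1$ curve with*
$$-\nabla F(\Gamma)^T\Gamma'\ge\|\nabla F(\Gamma)\|\,\|\Gamma'\|/S>0.\tag{2.4}$$
*Let $Q$ be as in Lemma 2.4, with $\bar w=\Gamma(0)$ and with $\Gamma$ in its interior. If $L\ge C_0\rho S^2$, then for all small $\lambda>0$ the function*
$$f(u,w)=\tfrac L2u^2+\lambda F(w)+5\rho\,\mathrm{dist}(w,Q)^2$$
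*has an $L$-Lipschitz gradient and bounded level sets, and is convex if $F$ is. It has a run from a point $x_0=(O_*(\lambda),\bar w+2R\nu)$ such that, for some $0=t_1\le\dots\le t_J=t_*$,*
$$x_k=(0,\Gamma(t_k))+O_*(\lambda),\qquad\lambda\|\nabla F(w_k)\|\le\|g_k\|\le C\lambda\|\nabla F(w_k)\|\qquad(1\le k\le J).$$
*All but $O_*(1)$ of these indices have $\|d_k\|\ge S\|g_k\|$.*

In particular, the order $L/\rho$ in Lemma 2.1 is optimal. A suitable curve turns Theorem 2.5 into a lower bound for any quantitative form of the convergence theorem of [6].

**Theorem 2.6.** *There are absolute constants $c,C>0$ such that the following holds for $L\ge C\rho$, $D>0$ and all sufficiently small $\epsilon>0$, depending on $L,\rho,D$. There is a convex $f:R^3\to R$ with an $L$-Lipschitz gradient and bounded level sets, and a run starting within distance $D$ of a minimizer, such that*
$$\|g_k\|>\epsilon\qquad\text{for all }k\le\exp\big(c\sqrt{L/\rho}\big)\frac{LD}\epsilon.$$
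*Some iterate is at distance at least $\exp(c\sqrt{L/\rho})D$ from every minimizer.*

The conclusion $s_k\to0$ in [6] needs no Lipschitz condition. At that level of generality, convexity adds no topological restriction on the cluster set if the dimension is left free.

**Theorem 2.7.** *Let $n\ge3$, and let $K$ be a nonempty compact connected subset of the unit sphere of $R^{n-1}$. Let $\omega$ be a concave nondecreasing modulus of continuity with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a convex $C^1$ function on $R^n$ with bounded level sets and*
$$\sup_{0<\|x-y\|\le1}\frac{\|g(x)-g(y)\|}{\omega(\|x-y\|)}<\infty$$
*that has a run with $g_k\to0$ and with cluster set exactly $\{0\}\times K$.*

## 3 Proof of main results

**The proof of Lemma 2.1:**

A convex function with an $L$-Lipschitz gradient satisfies $\|y_k\|^2\le2L(f(x_{k+1})-f(x_k)-g_k^Ts_k)$ [10, Theorem 2.1.5]. By (1.4),
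$$\|y_k\|^2\le2L\big(\alpha_k\|g_k\|^2-\rho\alpha_k^2\|d_k\|^2\big)\le\frac{L\|g_k\|^4}{2\rho\|d_k\|^2}.$$
Hence $\beta_{k+1}^2\|d_k\|^2\le L\|g_{k+1}\|^2/(2\rho)$. The two terms of $d_{k+1}$ in (1.3) are orthogonal, which gives the bound. □

**The proof of Lemma 2.2:**

By Assumption A, $U(tb)/U(b)$ lies between $t$ and $t^2$ for $t>0$. Also, $U$ is odd and is superadditive on $[0,\infty)$, so $U(y')-U(y)\ge U((y'-y)/2)$ for $y<y'$. Therefore
$$U(y')-U(y)\asymp U(b)\qquad\text{if }y,y'=O(b)\text{ and }y'-y\asymp b.\tag{3.1}$$

*A general step.* Take a state with $a,p=O(1)$, so that $\|d\|\asymp bZ$. Consider a trial stepsize $\alpha=O(Z^{-2})$ for which $\tilde a=\psi'(u+\alpha bp)/b=O(1)$. Mark new quantities by $+$, and put
$$\eta=\delta\alpha Z^2,\qquad h=p(\tilde a-a)-(1+a^2).$$
By Assumption B, $\nabla G$ changes by $O(b\eta/Z)$. Thus $b_+/b-1$, $e_+-e$ and $a_+-\tilde a$ are $O(\eta/Z)$, and
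$$g_+^Td=b^2(h+O(\eta)),\quad\beta=\frac{a_+(a_+-a)}{1+a^2}+O(\eta/Z),\quad\theta=1+\frac{\beta h}{1+a_+^2}+O(\eta).\tag{3.2}$$
We have $\beta p=a_++a_+h/(1+a^2)+O(\eta)$. Substitution in $d_+=-\theta g_++\beta d$ gives
$$p_+=\frac{a_+(1+aa_+)}{(1+a^2)(1+a_+^2)}\,h+O(\eta),\qquad\zeta_+=\beta\zeta+O(\eta).\tag{3.3}$$

*The first step.* Let $H\ge1$ be a constant to be fixed. We assume that $H\delta$ is small, and the estimates are uniform in $H$ until it is fixed. For $0\le h\le H\mu$, take
$$\tilde a=a^*+\frac hp,\qquad\alpha=\frac{U(\tilde ab)-U(ab)}{bp}.$$
This agrees with the definition of $h$ above. By (3.1), $\alpha\asymp\mu/Z^2$, so $\eta\asymp\delta\mu$. Now $g_+^Td\ge-C\delta\mu b^2$, whereas $\alpha\|d\|^2\asymp\mu b^2$. This proves the second admissibility condition.

For the first, apply (3.2) along the segment. The derivative in direction $d$ is at most $-b^2/3$ until $\psi'/b$ reaches $(a+a^*)/2$. By (3.1), this takes a fraction $\asymp1$ of the step. Afterwards the derivative is at most $CH\delta b^2$. Hence $f$ decreases by at least $c\alpha b^2$, which exceeds $\alpha^2\|d\|^2=O(\delta\alpha b^2)$.

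After this step, $a_+=a^*+O(H\delta)$ and $\beta=a^*/p+O(H\delta)$. By (2.1), $|a^*|\asymp1$, so $Z_+\asymp Z$. By (3.3) and (2.1),
$$p_+=\kappa h+O(\delta\mu),$$
where $|\kappa|\asymp1$ and $\kappa$ has the sign of $\bar a-a^*$.

*The second step.* Take $\alpha_+=\vartheta\|g_+\|^2/\|d_+\|^2\asymp Z^{-2}$. Then $b'=b(1+O(\delta))$, and $a'=\bar a$ is equivalent to
$$\alpha_+b_+p_+=U(\bar ab')-U(a_+b_+).\tag{3.4}$$
Both sides are continuous in $h$. The right side has the sign of $\bar a-a^*$ and modulus $\asymp U(b)$. At $h=0$, the left side is $O(\delta U(b))$. At $h=H\mu$, it has the sign of $\bar a-a^*$ and modulus at least $cHU(b)$. Fix a large absolute $H$. For small $\delta$, the intermediate value theorem then gives a solution $h$ of (3.4).

For this $h$ we have $p_+=O(\delta)$. By (3.2), the directional derivative is $-\|g_+\|^2(1+O(\delta))$ throughout the second step $s$. Since $\alpha_+\|g_+\|^2=\|s\|^2/\vartheta$,
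$$f(x_+)-f(x')=\frac{1+O(\delta)}\vartheta\|s\|^2,\qquad g(x')^Ts=-\frac{1+O(\delta)}\vartheta\|s\|^2.\tag{3.5}$$
As $10/9\le1/\vartheta\le5/3$, this step is admissible.

Finally,
$$q_+=-(1+a^{*2})+O(\delta),\qquad\zeta_+=(1+a^{*2})\tau+O(\delta Z),\qquad e^T\zeta_+=O(\delta).$$
Applying (3.2) and (3.3) to the second step gives (2.2). The same expressions show that the second step has the displacement (2.3), within the stated errors. The first step is absorbed by those errors, since $\alpha=O(\delta/Z^2)$. □

**The proof of Lemma 2.3:**

Define
$$\Phi(t,\bar a)=\bar a-\frac{(1+\bar a^2)^2}{\bar a(1+t\bar a)},\qquad\Psi(t,\bar a)=\frac{\Phi(t,\bar a)(t-\bar a)(1+\bar a^2)}{(1+\Phi(t,\bar a)^2)(1+t\bar a)}.$$
If $|\bar a(1+a^*\bar a)|\asymp1$, then by (2.2) a pair of steps replaces $a^*$ and $\tau$ by
$$\Phi(a^*,\bar a)+O(\delta)\qquad\text{and}\qquad\Psi(a^*,\bar a)\tau+O(\delta Z).\tag{3.6}$$
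Clearly $\Phi(1,r)=A(r)$. The identities
$$1-\frac{A(r)}r=\frac{(1+r^2)^2}{r^2(1+r)},\qquad A(r)+\frac1r=\frac{(1+r^2)(1-r)}{1+r}$$
give $\Phi(A(r),-1/r)=1$ and $\Psi(A(r),-1/r)=(1-r)/2$.

A ready state has $-8.2<a^*<-4.5$ and $p=(1+a^2)/(a^*-a)$. Thus (2.1) holds with $\bar a=-1/r$. The first pair of steps leads to
$$a=-1/r,\qquad a^*=1+O(\delta),\qquad\tau=\xi+O(\delta Z),\qquad\mu=O(\delta).$$
Apply Lemma 2.2 again, with $\bar a=\bar r$ and with $C\delta$ in place of $\delta$. The result is ready, with $r'=\bar r+O(\delta)$ and
$$\xi'=-M(\bar r)\xi+O(\delta Z),\qquad M(r)=\tfrac12(r-1)\Psi(1,r).\tag{3.7}$$
Here $M(3)=48/53$ and $1.18<M(7/2)<1.19$.

For (i), only the decrease of $G$ remains to be checked. At the start of each pair, $a$ and $a^*$ have opposite signs and $|a^*|>|a|$, so $q=-a^*p\le-1/2$. In the middle of each pair, $q\le-1+O(\delta)$. Each step therefore changes $G$ by at most $\alpha b^2(q+O(\delta))\le-cbU(b)$.

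The first assertion of (ii) follows from (3.7). For the second, let $d^w$ denote the $w$-component of $d$. Since $\nabla G(w_+)$ is parallel to $w_+=w+\alpha d^w$,
$$w_+\wedge d_+^w=\beta\,w\wedge d^w.\tag{3.8}$$
Thus $b_+\|w_+\|\|\zeta_+\|=|\beta|\,b\|w\|\|\zeta\|$. Moreover, $\|w_+-w\|=O(b)$ and $b\le\delta\|w\|$. Hence $\|\zeta_+\|=|\beta|\|\zeta\|(1+O(\delta))$. Using this in place of the second formula of (3.3), the same calculation gives $\|\xi'\|=(M(\bar r)+O(\delta))\|\xi\|$.

For (iii), add (2.3) for the two pairs, with parameters $\vartheta_1,\vartheta_2$, and note that $e$ changes by $O(\delta/Z)$. The assertion along $e$ follows. The orthogonal displacement is
$$\frac{b\,\xi}{1+\|\xi\|^2}\left(\vartheta_2-\vartheta_1\frac{m(1+\|\xi\|^2)}{m^2+\|\xi\|^2}\right)+O(\delta b/Z),\qquad m=\frac{r-1}2\in[0.9,1.3].$$
The inner fraction lies between $m$ and $1/m$. The bracket is therefore at least $0.12$ for $(\vartheta_1,\vartheta_2)=(0.6,0.9)$, and at most $-0.09$ for $(0.9,0.6)$. Either sign can be obtained. □

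**The proof of Lemma 2.4:**

At $w_0=\bar w+2R\nu$, the distance term has value $5R^2$ and gradient $10R\nu$. Take $\alpha_0=1/5$. Then $w_1=\bar w-\lambda\nabla F(w_0)/5$, whatever $u_0$ is. Put $b_1=\lambda\|\nabla F(w_1)\|$.

Since $U(y)\le y/10$ for small $y>0$, the equation $U(y)-y/5=-U(b_1/2)$ has a root $y\in(0,b_1)$. Take $u_0=U(y)$, so that $a=-1/2$ at $x_1$. As $\lambda\to0$,
$$f(x_0)-f(x_1)\to5R^2,\qquad\|s_0\|^2\to4R^2,\qquad g_1\to0.$$
The first step is therefore admissible for small $\lambda$.

Let $\bar e=\nabla F(\bar w)/\|\nabla F(\bar w)\|$. We have $\beta_1d_0/b_1\to(\nu^T\bar e)(0,\nu)$, so (1.3) gives
$$d_1/b_1\to-\tfrac53\big(-\tfrac12,\bar e\big)+(\nu^T\bar e)(0,\nu).$$
Thus $p\to5/6$, $a^*\to1$, $\|\zeta\|\to\sqrt5/6$ and $\|\tau\|\to\sqrt5/10$. For small $\lambda$, Assumption B holds and $\mu\le\delta$. Apply Lemma 2.2 with $\bar a=3$. By (3.6), the state at $x_3$ is ready and $\|\xi\|=M(3)\sqrt5/10+O(\delta)$. The points $w_1,w_2,w_3$ lie within $O_*(\lambda)$ of $\bar w$, where the distance term vanishes. □

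**The proof of Theorem 2.5:**

Dividing $f$ by $\rho$, we may take $\rho=1$ and construct admissible steps. The stated properties of $f$ hold for small $\lambda$, because $F$ grows at most quadratically and the distance term has a $10$-Lipschitz gradient.

Here $U(y)=y/L$ and $\mu=Z^2/L$. Let $C_1$ be a large absolute constant. Start by Lemma 2.4 and continue by cycles, using $\bar r=7/2$ when $\|\xi\|<C_1S$ and $\bar r=3$ otherwise. By Lemma 2.3(ii), after $O_*(1)$ cycles $\|\xi\|$ stays in $[C_1S/2,2C_1S]$. A sufficiently large $C_0$ ensures $\mu\le\delta$ at the start of every cycle.

From then on, a cycle moves $w$ by $-\ell e+\ell'e^\perp$, where $e^\perp$ is a unit normal to $e$,
$$\ell\asymp b/Z^2,\qquad|\ell'|\asymp b/Z,$$
and we may choose the sign of $\ell'$. Fix $C_1$ so large that $|\ell'|\ge12S\ell$ and that $\|d\|\ge S\|g\|$ throughout these cycles.

Extend $\Gamma$ slightly at both ends as a $C^1$ curve. At the start of a cycle, define $t$ by $F(\Gamma(t))=F(w)$, and put $E=w-\Gamma(t)$. Initially $E=O_*(\lambda)$. We show that this bound persists if we choose $\ell'E^Te^\perp\le0$.

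Equality of the two values of $F$ gives $e^TE=O_*(\|E\|^2)$. Hence $|E^Te^\perp|\ge\|E\|/2$ for small $\lambda$. The cycle lowers $F$ by $(1+o(1))\ell\|\nabla F(w)\|$ as $\lambda\to0$. By (2.4), the point $\Gamma(t)$ then moves by at most $2S\ell$. Consequently the new error $E'$ satisfies
$$\|E'-E-\ell'e^\perp\|\le3S\ell\le|\ell'|/4,$$
and so
$$\|E'\|^2\le\|E\|^2-\tfrac12|\ell'|\|E\|+2\ell'^2.$$
It follows that $\|E'\|\le\max\{\|E\|,6|\ell'|\}$. Since $\ell'=O_*(\lambda)$, the bound on $E$ persists.

In particular, the points $w_k$, $k\ge1$, stay in the interior of $Q$, so the distance term does not affect the cycles. Also $u_k=ab/L=O_*(\lambda)$. Each cycle increases $t$ by at least a fixed multiple of $\lambda$, so $t_*$ is reached. Assign to each iterate the parameter of its cycle, truncated to $[0,t_*]$, and assign $0$ to the initial iterates. The gradient bounds follow from $a=O(1)$. □

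**The proof of Theorem 2.6:**

The substitution $f(x)\mapsto(D/4)^2f(4x/D)$ preserves $L$ and maps runs to runs. It therefore suffices to take $D=4$. Put $N=\frac16\sqrt{L/(C_0\rho)}$, which we may assume is at least $5$. For $w=(v,z)$, define
$$F(v,z)=\frac{N^3}2\int_0^\infty\exp(-Ny)\max\{v+yz,0\}^2\,dy.$$
This function is convex, has a Lipschitz gradient, and vanishes exactly when $v,z\le0$. For $v\le0<z$, integration gives $F=z^2\exp(Nv/z)$.

Consider the curve
$$\Gamma(t)=\exp(t)\,(-3t/N,\,1),\qquad0\le t\le N/3.$$
Along it, $F=\exp(-t)$ and $\nabla F=\exp(-2t)(N,2+3t)$. Thus
$$N\exp(-2t)\le\|\nabla F\|\le2N\exp(-2t),\qquad\|\Gamma'\|\le3\exp(t).\tag{3.9}$$
Hence (2.4) holds with $S=6N$, and $L=C_0\rho S^2$.

Obtain $\nu$ by turning the direction of $(N,2)$ clockwise through $\arccos\sqrt{5/6}=\arctan(1/\sqrt5)$. Since $N\ge5$, we have $\nu_1>0\ge\nu_2$, so $\nu^T(\Gamma(t)-\Gamma(0))\le0$. Let $Q$ be the intersection of a large disc with the half-plane $\nu^T(w-\Gamma(0))\le1$. Then $R=1$ and $0\in Q$.

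Apply Theorem 2.5 with $\lambda=2\epsilon\exp(2N/3)/N$. For small $\epsilon$, the origin minimizes $f$ and $\|x_0\|\le4$. By (3.9), $\|g_k\|>\epsilon$ for $1\le k\le J$. This also holds for $k=0$, since $\|g_0\|\to10\rho$ as $\epsilon\to0$.

Convexity and (1.4) give $\|s_k\|\le\|g_k\|/\rho$. The iterates with $t_k\ge N/3-1$ have $\|g_k\|=O(\epsilon)$, and over these iterates $z$ increases by at least $\exp(N/3)/2$. Therefore
$$J\ge c\rho\exp(N/3)/\epsilon.$$
Every minimizer has $z\le0$, while $x_J$ has $z\ge\exp(N/3)/2$. For large $L/\rho$, polynomial factors are absorbed into the exponential, and both assertions follow. □

**The proof of Theorem 2.7:**

Again it suffices to construct admissible steps.

*The function.* Put $\bar\omega(t)=\omega(t)+t$. Let $\psi'$ be odd, with
$$\psi'(u)=\inf_{t\ge1}\frac{\bar\omega(tu)}{\sqrt t}\qquad(u>0).$$
Then $u\le\psi'(u)\le\bar\omega(u)$. The ratio $\psi'(u)/u$ is nonincreasing, by concavity of $\bar\omega$. The ratio $\psi'(u)/\sqrt u=\inf_{t\ge u}\bar\omega(t)/\sqrt t$ is nondecreasing. Hence Assumption A holds, and subadditivity gives $|\psi'(u)-\psi'(u')|\le2\bar\omega(|u-u'|)$. For every $t_0>0$,
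$$\psi'(u)/u\ge\min\{\bar\omega(t_0)/t_0,\ \sqrt{t_0/u}\},$$
so $U(y)/y\to0$ as $y\downarrow0$.

Let $\phi\in C^2(R)$ vanish on $(-\infty,0]$. For $v>0$, let $\phi''(v)$ be the positive solution $y$ of $y+U(y)/y=\min\{v,1\}^3$. Then $\phi''$ is nondecreasing and at most one, and $\phi'(v)\le v\phi''(v)$. Put
$$v=\|w\|-1,\qquad G(w)=\lambda\phi(v),\qquad0<\lambda\le\delta/2.$$
The function $G$ is convex, and $\|\nabla^2G\|\le\delta/2$. For $0<v\le1$,
$$b\le\delta v,\qquad\nabla^2G\succeq\tfrac12bI,\qquad U(b)/b\le v^3.\tag{3.10}$$
Thus a ready state with $\|\xi\|\le2/v$ has $\mu=O(v)$, which is below $\delta$ for small $v$.

Apply Lemma 2.4 at a point $\bar w$ with such a small $v>0$, taking for $Q$ the ball of radius $5$ about $\bar w$. All later cycles will keep $\|\xi\|\le2/v$. By Lemma 2.3(i), $v$ decreases and stays positive. In any infinite sequence of cycles $\sum bU(b)<\infty$, so $b\to0$ and $v\to0$.

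As $K$ is compact and connected, there are $z_j\in K$ with $\|z_{j+1}-z_j\|\to0$ whose cluster set is $K$. Stage $j$ will bring $w/\|w\|$ close to $z_j$. Let $B_j$ be the value of $b$ when that stage begins. It has three parts.

*Part 1: shrinking $\xi$.* Use cycles with $\bar r=3$. Each multiplies $\|\xi\|$ by at most $0.95$ and $b$ by at least $1-C\delta$. We can therefore stop at an iterate $x_k$ where $\|\xi\|\le b^5$ and $b$ is as small as we please.

*Part 2: choosing a plane.* Take a unit vector $\nu\perp w_k$ with $z_j\in\mathrm{span}(w_k,\nu)$. Let $\chi$ be a fixed smooth function, supported in the unit ball and equal to one near zero. Add to $G$ the bump
$$b^5\,\nu^T(w-w_k)\,\chi\big((w-w_k)/b^3\big).$$
Its Hessian is $O(b^2)$, so (3.10) shows that convexity and Assumption B are preserved for small $b$.

On the supporting ball, $G$ differs from $G(w_k)$ by at most $2b^4$, both before and after the change. The steps into and out of $x_k$ each lower $G$ by at least $cbU(b)\ge cU(1)b^3$. Since $G$ decreases along all cycles, for small $b$ this ball contains no other iterate, past or future. For the same reason, the balls of different stages are disjoint.

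Among the values and gradients at the iterates, the bump therefore changes only $g_k$, by $(0,b^5\nu)$. The step into $x_k$ has length $\asymp b$ and remains admissible by the slack in (3.5). The coordinates of the state change by $O(b^4)$, so it remains ready.

By (3.2), $\theta_k=2/5+O(\delta)$. The component of $d_k^w$ orthogonal to $w_k$ is now $-\theta_kb^5\nu+O(b^6)$. Thus $w_k$ and $d_k^w$ span a plane $\Pi$ that passes within $O(b)$ of $z_j$. By (3.8), the iterates stay in $\Pi$ until the next bump, and the subsequent values of $\xi$ are nonzero.

*Part 3: traveling in the plane.* Use $\bar r=7/2$ when $\|\xi\|<1/v$, and $\bar r=3$ otherwise. After the first cycle, Lemma 2.3(ii) applies, so $\|\xi\|$ grows geometrically. By (3.10), $1/v$ grows by at most a factor $1+O(\delta)$ per cycle. Hence $\|\xi\|$ reaches $1/v$, and afterwards stays in $[1/(2v),2/v]$.

Until that moment, the total movement of $w/\|w\|$ in this stage is $O(B_j)$. Indeed, the cycle at the bump contributes $O(B_j)$. Every other cycle contributes $O(B_j\min\{\|\xi\|,1/\|\xi\|\})$, and these terms are dominated by geometric series.

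After that moment, Lemma 2.3(iii) lets each cycle turn $w$ in $\Pi$, in either direction, through an angle $\asymp bv$. Meanwhile $v$ decreases by $\Delta v=O(bv^2)$. The angle is thus at least $c\,\Delta v/v$. If these cycles went on forever, then $v\to0$ and $\sum\Delta v/v=\infty$. Any required angle can therefore be covered in finitely many cycles. Follow the shorter arc towards the unit vector of $\Pi$ nearest to $z_j$, and stop within $O(B_j)$ of $z_j$. This ends the stage.

*The limit.* We have $B_j\to0$. The bumps have disjoint supports and their $C^2$ norms tend to zero. The final $G$ is therefore convex and satisfies Assumption B. The function $\psi(u)+G(w)+5\,\mathrm{dist}(w,Q)^2$ has the required properties, and all the constructed steps are admissible for it.

Throughout stage $j\ge2$, the point $w/\|w\|$ is within $O(\|z_j-z_{j-1}\|+B_{j-1})$ of $z_j$. Also $\|w_k\|\to1$, while $a=O(1)$ gives $u_k\to0$ and $g_k\to0$. The cluster set is exactly $\{0\}\times K$. □

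## 4 Final Remarks

The line search alone does not cause these effects. Suppose that $d_k=-g_k$ is used with (1.4) on a convex $C^1$ function with a minimizer $x^*$. As in [3],
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+\|s_k\|^2,\qquad\sum\|s_k\|^2<\infty.$$
The iterates are bounded, and the second condition in (1.4) gives $g_{k+1}^Tg_k\le2\sigma\|s_k\|\|g_k\|$. Hence $g_k\to0$, and taking a cluster point as $x^*$ shows that the whole sequence converges. This contrasts with Theorem 2.7.

If $g$ is also $L$-Lipschitz and $\|x_0-x^*\|\le D$, these iterates stay within $D'=D\sqrt{1+L/(2\rho)}$ of $x^*$. Each step lowers $f$ by at least $\gamma\|g_k\|^2$, where $\gamma=\rho/(L+2\sigma)^2$. It follows that $f(x_k)-f(x^*)\le D'^2/(\gamma k)$ and $\min_{j<2k}\|g_j\|\le D'/(\gamma k)$. For fixed $\sigma/\rho$, the factor multiplying $LD/\epsilon$ is thus polynomial in $L/\rho$. Theorem 2.6 shows that no such bound holds for Algorithm 1, even in three variables.

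Our examples select their stepsizes from those allowed by (1.4). They limit theorems that, like those of [6], cover every run, and they make no prediction about a particular line search routine. The order of the angle bound in Lemma 2.1 is sharp, but we have not proved a matching upper bound for Theorem 2.6. The objective in Theorem 2.7 has a non-Lipschitz gradient, and that theorem asserts nothing about the Lipschitz case.
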